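# A short proof of the oracle property of the Smoothed Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meier and Bühlmann proved that the Smoothed Adaptive Lasso for a time-course of linear models selects the correct variables and is asymptotically normal at the rate of local least squares. We give a short, self-contained proof. Squaring the normal equations bounds the estimation error and the residual correlations simultaneously. The first bound excludes false negatives, the second excludes false positives, and the same equations then give the limit distribution. No values of the objective function are compared, no limiting optimization problem is introduced and no candidate solution is constructed. The assumption that no variable enters or leaves the model at the time-point of interest turns out to be unnecessary.

## 1. Introduction

The Adaptive Lasso [15] modifies the Lasso [10] by giving each coefficient its own data-dependent penalty. With suitable tuning it has the oracle property of [2]: it finds the non-zero coefficients and estimates them as accurately as if their positions were known. For a time-course of linear models, Meier and Bühlmann [6] apply it to a kernel average of the responses. Their main result, [6, Theorem 3.1], says that the oracle property persists, with a rate faster than $\sqrt n$.

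Results of this kind are usually proved in one of three ways. The proof in [15] identifies a limiting objective function, which takes the value $+\infty$, and obtains convergence of the minimizers from the epi-convergence theory of [3, 5]. Variable selection is then treated separately. The proof in [6] refers to this argument for both conclusions, and the method remains in use [9]. A second approach first derives a convergence rate by comparing values of the objective function, and then inserts this rate into the first-order conditions [2, 12]. The most economical version of these steps that we know is in [1], for least squares as initial estimator. A third approach constructs a candidate with the correct support and verifies that it is optimal [4, 11, 14].

All three approaches use the first-order conditions at some point. We observe that nothing else about the optimization problem is needed. Up to a negligible term, these conditions write the score as a sum of two vectors which form an angle of at most $90^\circ$. The score is bounded in probability, so both vectors are. A false negative would make the first vector large, and a false positive the second.

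The underlying inequality is classical: it is the computation which shows that proximal maps are firmly nonexpansive [7]. It has been used for Lasso screening rules in [13], and a general theory relating oracle properties to proximal maps and subgradients is developed in [8]. Our contribution is the reduction of the oracle theorem to a single application of this inequality. No result from these papers, or from [6], is assumed.

Section 2 describes the model and gives the limit distribution of the score. Section 3 states the theorem and its extension to the optimal bandwidth, and Section 4 compares the argument with the earlier ones. The regularity conditions and the proofs are collected in the Appendix.

## 2. Smoothed Linear Model

We fix the notation and then state the only distributional result that is needed.

### *2.1. Definition*

Let $t_0$ be the time-point of interest. On the grid $t_s=t_0+s/N$, $|s|\le\lfloor N/2\rfloor$, we observe

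$$y(t_s)=X\beta(t_s)+\varepsilon(t_s).$$

Here $X$ is a deterministic $n\times p$ matrix, and the errors $\varepsilon_i(t_s)$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. The dimension $p$, the function $\beta(\cdot)$ and the error distribution are fixed, while $N=N_n$ and the bandwidth $h=h_n$ vary with $n$. We write

$$\beta=\beta(t_0),\qquad \mathcal A=\{j:\beta_j\ne0\},\qquad C_n=\frac1nX^TX,\qquad m=Nh.$$

For a symmetric kernel $K\ge0$ with integral one, the smoothed response is

$$\tilde y=\sum_s w_s\,y(t_s),\qquad w_s=\frac{K(s/m)}{\sum_{s'}K(s'/m)}.$$

We put $\sigma_*^2=\sigma^2\int K^2(x)\,dx$. All limits are taken as $n\to\infty$.

### *2.2. The Score*

The rescaled least squares score at the true parameter is

$$Z=\sqrt{m/n}\;X^T(\tilde y-X\beta).$$

**Proposition 2.1.** *Suppose that $C_n\to C$, $Nh\to\infty$ and $nNh^5\to0$, and that conditions (RC1), (RC2) and (RC4) of Appendix A.1 hold. Then $Z\xrightarrow{d}\mathcal N(0,\sigma_*^2C)$.*

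See Appendix A.2 for the proof. It works with the original errors, whose distribution is fixed, rather than with the smoothed errors, whose distribution changes with $n$. No condition on the individual rows of $X$ is required, because the kernel weights already make each observation negligible.

## 3. Smoothed Adaptive Lasso

Let $\hat\beta_{init}$ be an initial estimator, which may depend on the data in any way. The estimator of [6] is

$$\hat\beta=\arg\min_{b}\ \|\tilde y-Xb\|_2^2+\lambda_n\sum_{j=1}^p\frac{|b_j|}{|\hat\beta_{init,j}|},\tag{3.1}$$

where $\lambda_n>0$. If $\hat\beta_{init,j}=0$, the $j$th penalty term stands for the constraint $b_j=0$. The minimizer exists and is unique as soon as $C_n$ is positive definite. Let $\hat{\mathcal A}_n=\{j:\hat\beta_j\neq0\}$. A subscript $\mathcal A$ denotes restriction to the coordinates in $\mathcal A$.

**Theorem 3.1** (Meier and Bühlmann [6])**.** *Suppose that $C_n\to C$ with $C$ positive definite, that (RC1), (RC2) and (RC4) hold, and that $\hat\beta_{init}-\beta=O_P(a_n^{-1})$ with $a_n\to\infty$. Let the tuning parameters satisfy*

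$$\lambda_n\sqrt{Nh/n}\to0,\qquad \lambda_na_n\sqrt{Nh/n}\to\infty,\qquad Nh\to\infty,\qquad h=o(n^{-1/5}N^{-1/5}).$$

*Then $\mathbb P(\hat{\mathcal A}_n=\mathcal A)\to1$ and*

$$\sqrt{nNh}\,(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}\mathcal N\big(0,\sigma_*^2(C_{\mathcal{AA}})^{-1}\big).$$

The proof is in Appendix A.2.

**Remark 3.1.** *The theorem in [6] also assumes (RC3), which requires a coefficient vanishing at $t_0$ to vanish in a neighbourhood of $t_0$. The proof there is centered at the smoothed parameter $\sum_sw_s\beta(t_s)$, and (RC3) gives this vector the correct support. We center at $\beta$ and leave the bias in $Z$. The theorem therefore also covers, for example, a coefficient which changes sign at $t_0$.*

### *3.1. Optimal Bandwidth*

The same argument proves the statement of [6, Remark 3.1] on bandwidths of order $n^{-1/5}N^{-1/5}$ and identifies the bias. Let $\hat\beta^{or}_{\mathcal A}=(X_{\mathcal A}^TX_{\mathcal A})^{-1}X_{\mathcal A}^T\tilde y$ be the local least squares estimator which uses only the columns in $\mathcal A$.

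**Proposition 3.1.** *In Theorem 3.1, replace $h=o(n^{-1/5}N^{-1/5})$ by $h=O(n^{-1/5}N^{-1/5})$. Then $\mathbb P(\hat{\mathcal A}_n=\mathcal A)\to1$ and*

$$\sqrt{nNh}\,(\hat\beta_{\mathcal A}-\hat\beta^{or}_{\mathcal A})=o_P(1).$$

*If moreover $\sqrt{nNh^5}\to c$, then with $B=\frac c2\,\beta''(t_0)\int x^2K(x)\,dx$,*

$$\sqrt{nNh}\,(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}\mathcal N\big((C_{\mathcal{AA}})^{-1}(CB)_{\mathcal A},\ \sigma_*^2(C_{\mathcal{AA}})^{-1}\big).$$

This is also proved in Appendix A.2. Under (RC3), $B$ vanishes outside $\mathcal A$ and the limiting mean reduces to $B_{\mathcal A}$.

## 4. Discussion

The proof of Theorem 3.1 consists of a central limit theorem for weighted sums, the first-order conditions and the expansion of one square. The first two ingredients occur in each of the approaches to the oracle property described in Section 1. The square, equation (A.6), replaces the rest.

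Compared with [15, 6], it removes the limiting objective function and the theorem on convergence of minimizers. Compared with the candidate construction, it removes the verification of signs and dual feasibility, and the identification of the candidate with the estimator.

The closest argument is the elementary one in [1, Proposition 3 and Theorem 6]. There the objective function is expanded around $\beta$, its penalty increments are bounded and a quadratic inequality is solved for the rate. The rate is then used to bound the residual correlations. In our proof this preliminary stage is absent, and the two bounds are the first and last terms of (A.6). The saving here is naturally smaller than the saving over [15, 6].

Like the original theorem, our result concerns fixed $p$ and a fixed parameter function. We do not revisit the high-dimensional bounds for the non-adaptive estimator in [6, Section 2].

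## Appendix A: Proofs

### *A.1. Regularity Conditions*

We keep the numbering of [6]. Condition (RC3), described in Remark 3.1, is not assumed.

(RC1) **Smoothness.** Each $\beta_j(\cdot)$ has a continuous second derivative, bounded in absolute value by a constant $L$.

(RC2) **Grid.** The time-points form the equidistant grid of Section 2.1.

(RC4) **Kernel.** The kernel $K$ vanishes outside $[-1,1]$.

The kernel is understood to be Riemann integrable, as in the Riemann sum approximation leading to [6, (A.2)]. Remark A.1 comments on this convention.

### *A.2. Proofs*

**Proof of Proposition 2.1**

Since $h\to0$, the grid eventually contains all $t_s$ with $|s|\le m$. Since $m\to\infty$, the Riemann sums $m^{-1}\sum_sK(s/m)$ and $m^{-1}\sum_sK^2(s/m)$ converge to $1$ and $\int K^2$. As $K$ is bounded,

$$m\sum_sw_s^2\to\int K^2,\qquad m\max_sw_s^2\to0.\tag{A.1}$$

With $\tilde\beta=\sum_sw_s\beta(t_s)$ we have

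$$Z=\sqrt{nm}\,C_n(\tilde\beta-\beta)+\sqrt{m/n}\,\sum_sw_sX^T\varepsilon(t_s).\tag{A.2}$$

The weights are non-negative, sum to one and vanish for $|t_s-t_0|>h$. By symmetry, $\sum_sw_s(t_s-t_0)=0$. Taylor's formula thus gives $|\tilde\beta_j-\beta_j|\le Lh^2/2$, so the first term of (A.2) is $O(\sqrt{nNh^5})=o(1)$.

Fix $\theta\in\mathbb R^p$. Its inner product with the second term is $\sum_{s,i}c_{si}\,\varepsilon_i(t_s)$, where $c_{si}=\sqrt{m/n}\,w_s(X\theta)_i$. By (A.1),

$$\sum_{s,i}c_{si}^2=\Big(m\sum_sw_s^2\Big)\theta^TC_n\theta\to\theta^TC\theta\int K^2,\qquad \max_{s,i}c_{si}^2\le\Big(m\max_sw_s^2\Big)\theta^TC_n\theta\to0.$$

The characteristic function of the errors satisfies $\varphi(x)=\exp\{-\sigma^2x^2/2+o(x^2)\}$ as $x\to0$. Hence

$$\prod_{s,i}\varphi(c_{si})\to\exp\{-\sigma_*^2\,\theta^TC\theta/2\},$$

and the claim follows from Lévy's continuity theorem. □

**Proof of Theorem 3.1**

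Define the rescaled estimation error, residual correlations and penalties by

$$u=\sqrt{nm}\,(\hat\beta-\beta),\qquad v=\sqrt{m/n}\;X^T(\tilde y-X\hat\beta),\qquad \mu_j=\frac{\lambda_n\sqrt{m/n}}{2|\hat\beta_{init,j}|}.$$

Then $C_nu+v=Z$. The one-sided derivatives of the criterion (3.1) along the $j$th coordinate are non-negative at $\hat\beta$, which means that

$$|v_j|\le\mu_j,\qquad\text{and}\qquad v_j=\mu_j\operatorname{sign}(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0.\tag{A.3}$$

This also holds if $\mu_j=\infty$, since then $\hat\beta_j=0$. For $j\in\mathcal A$ we have $\hat\beta_{init,j}\to\beta_j\neq0$ in probability, and for $j\notin\mathcal A$ we have $\hat\beta_{init,j}=O_P(a_n^{-1})$. The two conditions on $\lambda_n$ therefore give

$$\mu_j=o_P(1)\quad(j\in\mathcal A),\qquad 1/\mu_j=o_P(1)\quad(j\notin\mathcal A).\tag{A.4}$$

Let $\bar v$ be $v$ with its entries in $\mathcal A$ replaced by zero. These entries are $o_P(1)$ by (A.3) and (A.4), so

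$$W:=C_nu+\bar v=Z+o_P(1).\tag{A.5}$$

Now take the square:

$$W^TC_n^{-1}W=u^TC_nu+2\,u^T\bar v+\bar v^TC_n^{-1}\bar v.\tag{A.6}$$

The left-hand side is $O_P(1)$ by Proposition 2.1. The middle term on the right is non-negative by (A.3), because $u_j=\sqrt{nm}\,\hat\beta_j$ for $j\notin\mathcal A$. Since $C_n$ converges to a positive definite matrix, it follows that

$$u=O_P(1)\qquad\text{and}\qquad\bar v=O_P(1).$$

If $j\in\mathcal A$ is not selected, then $|u_j|=\sqrt{nm}\,|\beta_j|$, which tends to infinity. If $j\notin\mathcal A$ is selected, then $|\bar v_j|/\mu_j=1$ by (A.3), whereas this ratio is $o_P(1)$ by (A.4). Each of these $p$ events thus has probability tending to zero, and $\mathbb P(\hat{\mathcal A}_n=\mathcal A)\to1$.

On the event $\hat{\mathcal A}_n=\mathcal A$, the vector $u$ vanishes outside $\mathcal A$, and the rows of (A.5) in $\mathcal A$ read $(C_n)_{\mathcal{AA}}\,u_{\mathcal A}=W_{\mathcal A}$. Hence

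$$u_{\mathcal A}=\big((C_n)_{\mathcal{AA}}\big)^{-1}Z_{\mathcal A}+o_P(1).\tag{A.7}$$

By Proposition 2.1 and Slutsky's lemma, this converges in distribution to $\mathcal N(0,\sigma_*^2(C_{\mathcal{AA}})^{-1})$. □

**Proof of Proposition 3.1**

The first term of (A.2) is now bounded and the second has the same limit as before, so $Z=O_P(1)$. Up to and including (A.7), the preceding proof uses nothing else about $Z$. The first two claims follow, because the leading term of (A.7) equals $\sqrt{nm}\,(\hat\beta^{or}_{\mathcal A}-\beta_{\mathcal A})$.

Since $t_s-t_0=hs/m$ and $\beta''$ is continuous, Taylor's formula and a Riemann sum give

$$h^{-2}(\tilde\beta-\beta)=\tfrac12\beta''(t_0)\sum_sw_s(s/m)^2+o(1)\to\tfrac12\beta''(t_0)\int x^2K(x)\,dx.$$

If $\sqrt{nNh^5}\to c$, then (A.2) yields $Z\xrightarrow{d}\mathcal N(CB,\sigma_*^2C)$, and (A.7) gives the last claim. □

**Remark A.1.** *Some regularity of $K$ has to be understood in [6], since otherwise the theorem is false. Let $m$ be an integer, and change $K$ on a null set so that $K(0)=1$ and $K$ vanishes at all other rationals. Then $w_0=1$. For $p=1$, $\beta\neq0$ and standard Gaussian errors, $Z\sim\mathcal N(0,mC_n)$, so by (A.5) $u$ is not bounded in probability.*

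*Boundedness of $K$, on the other hand, is not essential for Theorem 3.1. Suppose that $K$ is square integrable and continuous almost everywhere, and that the two Riemann sums preceding (A.1) converge to their integrals. By Scheffé's lemma, the step functions $K^2(\lfloor mx\rfloor/m)$ converge to $K^2$ in $L^1$. Their integrals over intervals of length $1/m$ therefore tend to zero uniformly. This gives (A.1), and the rest of the proof is unchanged.*
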